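\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\nb}{\mathbf n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Sharp Bounds on Local Certificate Repair\\
for Link Changes in Undirected Opinion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how local the repair of an inherited stability and cost certificate can be. We consider single-topic opinion dynamics on connected undirected graphs with unit weights and bounded degree, uniform anchoring $0<a\le1$, and inherited storage $\|z\|^2$. A change raises the weight that one user gives to one neighbor by at most $\delta\le1$. On an infinite graph, positive semidefinite repairs with support and norm bounded independently of $a$ exist if and only if the random walk is transient. Over all graphs, the worst-case number of users in a repair is of order $1+\delta^2/a$. On $d$-dimensional lattices, a batch of changes with well-separated repair regions can be repaired at radius $r$ if and only if, up to a constant factor, $r^d$ exceeds $\delta^2$ times the largest eigenvalue of the Green matrix of the changed users. The last two lower bounds also cover nonquadratic corrections. A fixed storage cap changes these orders. For one change of fixed size and $a\to0$, it excludes every positive semidefinite repair on the line. On the planar grid, a sufficiently large fixed cap raises the least radius from order $\sqrt{\log(1/a)}$ to order $a^{-1/2}$.
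\end{abstract}

\section{Introduction}

The stability and cost of a distributed recommendation controller are certified by a storage function that involves every user of the platform. When a few users change their behavior, it is desirable to correct this function near them and keep it elsewhere. Mariano and Frasca~\cite{MF} give a procedure for this purpose. They add finitely supported positive semidefinite corrections, obtained by truncating a Gramian, and accept them when two tests pass: a ledger for the dissipation margin and a cap on the storage.

These tests are sufficient conditions, so a refusal may be due either to the procedure or to the network. The question is then how many users \emph{any} repair must involve, how large it must be, and when distant changes really compete for the same margin. We answer it for an elementary change, in which one user of an undirected network gives more weight to one neighbor, by at most $\delta\le1$. The network has one topic, unit weights, bounded degree, and anchoring strength $a$, and the inherited storage is $\|z\|^2$. The difficult regime is that of weak anchoring, where the uniform margin, of order $a$, is small compared with the change.

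Earlier results on locality address different questions. Sparse Lyapunov approximations~\cite{Haber} and decay estimates for optimal controllers~\cite{Shin,Zhou} give sufficient truncation radii, which deteriorate with the conditioning or the stability margins. Lower bounds on the radius of a patch are known for graph labelings~\cite{Balliu} and for state resets in distributed algorithms~\cite{Zhang}, where the patched object is not a dissipation inequality. For consensus, common quadratic Lyapunov functions may fail to exist when the whole graph varies~\cite{Olshevsky}, and the effect of local perturbations on the invariant distribution is bounded in~\cite{Como}. The special role of dimensions one and two is familiar from network coherence~\cite{Bamieh} and weakly coupled bound states~\cite{Simon}. To our knowledge, no lower bound on the support or norm of a certificate repair has been given.

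We show that both are governed by the Green function $G=(L+aI)^{-1}$, where $L$ is the Laplacian. On any graph in our class, a region supports a repair if it captures a fixed fraction of the returns of the random walk to the changed user, and the returns that it misses bound the storage from below. It follows that an infinite graph admits repairs of bounded support and norm as $a\to0$ exactly when it is transient. We also show that $2+200\delta^2/a$ users always suffice, and construct graphs of degree three on which this order is necessary. On lattices, we give a joint admission condition that is necessary and sufficient up to a constant factor for batches with well-separated repair regions, and we determine the tradeoff between radius and storage on the planar grid. There, for fixed $\delta$, the best repair on a square involves $\Theta(\log(1/a))$ users without a cap and $\Theta(1/a)$ users under a sufficiently large fixed cap. For comparison, the ledger of~\cite{MF} with a uniform margin requires a halo of at least $\delta/(4a)$ users on every infinite graph in our class.

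Section~\ref{sec:model} states the problem. Section~\ref{sec:graphs} treats one change on an arbitrary graph, and Section~\ref{sec:lattice} treats batches and storage caps on lattices. Section~\ref{sec:illustration} illustrates the bounds and compares them with Gramian repair, and Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $\Sym(B)=B+B^\top$, $e_i$ for coordinate vectors, and $\one$ for the vector of ones. The symbol $\succeq$ is the semidefinite order, whereas $\ge$ and $|\cdot|$ act entrywise. The norm $\|\cdot\|$ is Euclidean or induced. A matrix is supported on $\U$ if it vanishes outside $\U\times\U$. The letter $C$ denotes positive constants that depend at most on the lattice dimension and may change between occurrences, and $A\asymp B$ means $B/C\le A\le CB$.

\section{Model, repairs, and the Green function}\label{sec:model}
We first specialize the model of~\cite{MF}. We then define a demanding and a permissive notion of repair, and collect the facts about the Green function used to compare them.

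\subsection{Opinion dynamics and the inherited certificate}
The users $\mathcal V$ are the vertices of a connected simple undirected graph with unit weights, degrees at most $D$, and Laplacian $L$. The graph may be infinite, in which case states belong to $\ell^2(\mathcal V)$. With one topic and anchoring $a\in(0,1]$, the opinions obey $\dot z=-(L+aI)z+(w-z)$. We take the recommendation $w=z$ and the stage cost $\frac a4\|z\|^2+\frac a4\|w\|^2+\|z-w\|^2$. The closed loop is
\[
\dot z=-Kz,\qquad K=L+aI,
\]
with cost matrix $W=\frac a2I$. The storage $P_0=I$ satisfies $-\Sym(P_0K)+W\preceq-\Sigma_0$ with $\Sigma_0=\frac32aI$, and we retain the reserve $\epsilon=a/2$. These data satisfy Assumptions~1 and~2 of~\cite{MF}. We use the inner product $\langle y,z\rangle_K=y^\top Kz$, for which
\[
\|z\|_K^2=\sum_{\text{edges }\{i,j\}}(z_i-z_j)^2+a\|z\|^2.
\]

\subsection{Declared changes and two notions of repair}
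Fix $\delta\in(0,1]$. A \emph{change} $b$ is an ordered pair of neighbors $(u_b,v_b)$, and sets the weight that $u_b$ gives to $v_b$ equal to $1+\theta_b$, with $\theta_b\in[0,\delta]$. For a finite batch of changes, the closed loop is $\dot z=-K_\theta z$, where
\[
K_\theta=K+\sum_b\theta_be_{u_b}c_b^\top,\qquad c_b=e_{u_b}-e_{v_b}.
\]
We write $K_\delta$ for the final configuration, and omit $b$ when there is one change.

A \emph{region} is a finite set $\U$ of users containing every $u_b$ and $v_b$. A \emph{full repair} on $\U$ is a matrix $X\succeq0$ supported on $\U$ such that $P=I+X$ satisfies
\begin{equation}
\Sym(PK_\theta)\succeq aI\qquad\text{for all }\theta_b\in[0,\delta].\label{eq:full}
\end{equation}
Since $W+\epsilon I=aI$, this is the dissipation inequality guaranteed by~\cite[Theorem~1]{MF}. It gives exponential stability and a cost bound along every parameter path. A \emph{storage cap} is an upper bound imposed on $\|P\|$.

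A \emph{weak repair} on $\U$ is a differentiable function $\phi:\R^\U\to\R$ such that $\|z\|^2+\phi(z_\U)$ is nonincreasing along all solutions of $\dot z=-K_\delta z$. It need not be quadratic, nonnegative, or additive over the batch, and it ignores the cost and the intermediate configurations. Every full repair gives a weak one, and a repair on a region is also a repair on every larger region.

\emph{Problem.} Determine the least size of a region supporting a repair, and the least storage cap under which a full repair exists.

\subsection{The Green function of a region}
Let $G=K^{-1}$, let $G_\U$ be $(K_{\U\U})^{-1}$ extended by zeros, and let $H=G-G_\U$. For one change, set
\[
\gamma=G_{uu},\qquad\gamma_\U=(G_\U)_{uu},\qquad\eta=H_{uu}=\gamma-\gamma_\U.
\]
Consider the random walk with generator $-L$, started at $u$ and killed at rate $a$. Its expected time at $u$ is $\gamma$, of which $\gamma_\U$ is spent before it first leaves $\U$ and $\eta$ afterward. An infinite graph is \emph{transient} if $\gamma$ stays bounded as $a\to0$, a property independent of $u$~\cite{LP}.

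The maximum principle shows that $Ge_u$ and $G_\U e_u$ are nonnegative and largest at $u$. Evaluating their defining equations at $u$ gives
\begin{equation}
0\le c^\top Ge_u\le1,\qquad0\le\nu:=c^\top G_\U e_u\le1.\label{eq:max}
\end{equation}
Moreover, $\one^\top Ge_u=1/a$. Call $h$ \emph{harmonic} if $(Kh)_\U=0$. The harmonic vectors form the $K$-orthogonal complement of the vectors supported on $\U$, and $HK=I-G_\U K$ is the $K$-orthogonal projection onto them. Hence, for every $p$ and every harmonic $h$,
\begin{equation}
p^\top h=\langle Hp,h\rangle_K,\qquad
p^\top Hp=\|Hp\|_K^2=\min_{g\text{ supported on }\U}\|Gp-g\|_K^2.\label{eq:proj}
\end{equation}
For a batch, let $\Lambda$ be the largest eigenvalue of $[G_{u_bu_{b'}}]$, so that $\Lambda=\gamma$ for one change. This is the Gram matrix of the vectors $Ge_{u_b}$ in the $K$-inner product, and therefore
\begin{equation}
\sum_bz_{u_b}^2\le\Lambda\|z\|_K^2.\label{eq:trace}
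\end{equation}
The same argument applies to any finite set of users.

\section{Repairs on arbitrary graphs}\label{sec:graphs}
We derive two obstructions, one for the support and one for the norm of a repair. We then construct repairs, and combine the two directions to characterize transience and find the worst-case size.

\subsection{Obstructions to a local repair}
A correction has no effect at a state where the opinions in its region are momentarily at rest. This is the zero-frequency test behind the Kalman--Yakubovich--Popov lemma, and it does not require the correction to be quadratic.

\begin{lemma}\label{lem:frozen}
Let $\U$ be a union of pairwise disjoint and nonadjacent finite sets $\U_b\supseteq\{u_b,v_b\}$, and set $\tilde\delta_b=\delta/(1+\delta c_b^\top G_\U e_{u_b})\in[\delta/2,\delta]$. If a weak repair on $\U$ exists, then every harmonic $h$ satisfies
\begin{equation}
\|h\|_K^2+\sum_b\tilde\delta_b\,h_{u_b}\,c_b^\top h\ge0.\label{eq:frozen}
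\end{equation}
\end{lemma}
\begin{proof}
Set $f_b=\tilde\delta_bc_b^\top h$ and $z=h-\sum_bf_bG_\U e_{u_b}$. Since $G_\U$ is block diagonal, $\delta c_b^\top z=f_b$. Thus $K_\delta z=Kz+\sum_bf_be_{u_b}$, which vanishes on $\U$. At this state $\phi(z_\U)$ has zero time derivative, so $z^\top K_\delta z\ge0$. Since $z=h$ outside $\U$, we have $z^\top K_\delta z=h^\top K_\delta z=\|h\|_K^2+\sum_bf_bh_{u_b}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider one change and a region $\U$.
\begin{enumerate}
\item[(i)] If a weak repair on $\U$ exists, then $\delta^2\eta\,c^\top Hc\le16$.
\item[(ii)] Every full repair on $\U$ satisfies $\delta^2\eta\le36(D+1)\|P\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a real Hilbert space, testing with $z=\|q\|p-\|p\|q$ shows that
\begin{equation}
\langle p,z\rangle\langle q,z\rangle\ge-\|z\|^2\ \text{ for all }z
\quad\Longrightarrow\quad\|p\|\|q\|\le2+\langle p,q\rangle.\label{eq:hilbert}
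\end{equation}

(i) By~\eqref{eq:proj} and~\eqref{eq:frozen}, this applies in the space of harmonic vectors to $p=\tilde\delta He_u$ and $q=Hc$. Multiplying the conclusion by $1+\delta\nu$ and using~\eqref{eq:max} gives
\[
\delta\sqrt{\eta\,c^\top Hc}\le2+\delta\nu+\delta c^\top Ge_u\le4.
\]

(ii) Let $m=\delta/2$. By~\eqref{eq:full}, $Q(z)=z^\top PK_mz$ is the square of a Hilbert norm equivalent to the Euclidean one. The cases $\theta=0$ and $\theta=\delta$ give $m|(Pz)_u\,c^\top z|\le Q(z)$. Applying~\eqref{eq:hilbert} in this norm with both signs yields
\[
m^2(Pz)_u^2(c^\top z')^2\le4Q(z)Q(z')\qquad\text{for all }z,z'.
\]
Take $z'=c$, for which $Q(c)\le2\|P\|\|K_m\|\le4(D+1)\|P\|$. With $y=Pz$, we obtain
\begin{equation}
\delta^2y_u^2\le16(D+1)\|P\|\,(K_m^\top y)^\top P^{-1}y\qquad\text{for all }y.\label{eq:dual}
\end{equation}
Now choose $y=He_u-\frac{m\eta}{1+m\nu}G_\U c$. Then $y_u=\eta/(1+m\nu)\ge2\eta/3$, and $K_m^\top y=Ky+my_uc$ vanishes on $\U$. Outside $\U$, the vectors $P^{-1}y$ and $He_u$ coincide. Therefore
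\[
(K_m^\top y)^\top P^{-1}y=\eta+my_uc^\top He_u=y_u(1+mc^\top Ge_u)\le\tfrac32y_u.
\]
Substitution in~\eqref{eq:dual} gives $\delta^2y_u\le24(D+1)\|P\|$, and the claim follows.
\end{proof}

\subsection{Repair by a disagreement storage}
A change adds $\theta z_u\,c^\top z$ to $z^\top Kz$. The inherited dissipation controls the opinion $z_u$ through~\eqref{eq:trace}, so the correction only has to control the disagreement $c^\top z$. We call $S\succeq0$ a \emph{disagreement storage with residual} $\tau$ if
\begin{equation}
z^\top SK_\theta z\ge\sum_b(c_b^\top z)^2-\tau\|z\|_K^2
\qquad\text{for all }z\text{ and }\theta_b\in[0,\delta].\label{eq:storage}
\end{equation}

\begin{lemma}\label{lem:assembly}
If $S$ is a disagreement storage supported on $\U$ and $4\delta^2\Lambda\tau\le1$, then $X=\delta^2\Lambda S$ is a full repair, and $\Sym(PK_\theta)\succeq K$.
\end{lemma}
\begin{proof}
Combine $\delta|z_{u_b}c_b^\top z|\le z_{u_b}^2/(4\Lambda)+\delta^2\Lambda(c_b^\top z)^2$ with~\eqref{eq:trace} and~\eqref{eq:storage}. This gives $z^\top PK_\theta z\ge(\frac34-\delta^2\Lambda\tau)\|z\|_K^2\ge\frac12\|z\|_K^2$.
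\end{proof}

We obtain $S$ from the bounded real lemma~\cite[Lemma~7.3]{DP}, in the following form. Consider a finite-dimensional linear system with Hurwitz state matrix, state $x$, input $\upsilon$, and scalar output $y$. Suppose that its frequency response satisfies $|y|^2\le\rho\,\upsilon^*J\upsilon$ at all frequencies, with $J\succ0$ and $\rho<1$. Then some $S\succ0$ satisfies $x^\top S\dot x\le\upsilon^\top J\upsilon-y^2$ for all $x$ and $\upsilon$.

\begin{theorem}\label{thm:upper}
For one change, a full repair on $\U$ exists if $48\delta^2\gamma\eta\le\gamma_\U^2$. In particular, it exists if $\eta\le\gamma/50$.
\end{theorem}
\begin{proof}
Let $\partial\U$ be the set of users outside $\U$ with a neighbor in $\U$. Consider the system
\[
\dot z_\U=-(Kz+fe_u)_\U,\qquad y=c^\top z+f/2,
\]
with inputs $f$ and $\zeta=z_{\partial\U}$. If $\U=\mathcal V$, the input $\zeta$ is absent and $\eta=0$. Otherwise $\eta>0$.

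\emph{Frequency response.} Set $\W=\U\setminus\{u\}$, $A=K_{\W\W}$, $\nb=-K_{\W u}$, $B=-K_{\W,\partial\U}$, and $B_u=-K_{u,\partial\U}$. The matrices $B$, $B_u$, and $e^{-At}$ are entrywise nonnegative. The vector $\nb$ indicates the neighbors of $u$ in $\W$, so $|e_v-\nb/2|=\nb/2$. For $s=\mathrm i\omega$, let
\[
R_s=(sI+A)^{-1}=\int_0^\infty e^{-st}e^{-At}dt,\qquad
Y=s+K_{uu}-\nb^\top R_s\nb,\qquad N=1-e_v^\top R_s\nb.
\]
Then $|R_s|\le R_0$ and $Y(0)=1/\gamma_\U$. Eliminating $z_\W$ gives
\begin{equation}
Yz_u=\beta_1-f,\qquad c^\top z=Nz_u-\beta_2,\label{eq:response}
\end{equation}
where $\beta_1=(\nb^\top R_sB+B_u)\zeta$ and $\beta_2=e_v^\top R_sB\zeta$. With $\beta=(\nb^\top R_0B+B_u)|\zeta|$, we have $|\beta_1|\le\beta$ and $|\beta_1/2-\beta_2|\le\beta/2$.

\emph{A bound independent of the graph.} We claim that $|N-Y/2|\le|Y|$. Since $A\one\ge\nb$, we have $R_0\nb\le\one$, and hence $0\le N(0)\le\nb^\top(\one-R_0\nb)\le Y(0)$. Since $A\succ0$, we can write $k(t):=\nb^\top e^{-At}\nb=\sum_jm_j\lambda_je^{-\lambda_jt}$ with $m_j\ge0$ and $\lambda_j>0$. Thus
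\begin{align*}
Y&=Y(0)+s+\sum_jm_j\frac s{s+\lambda_j},\\
N-\frac Y2&=N(0)-\frac{Y(0)+s}2+\int_0^\infty(1-e^{-st})(e_v-\nb/2)^\top e^{-At}\nb\,dt.
\end{align*}
The last integrand has modulus at most $|1-e^{-st}|k(t)/2$. By the Cauchy--Schwarz inequality, $\int_0^\infty|1-e^{-st}|\lambda e^{-\lambda t}dt\le\sqrt2\,|s/(s+\lambda)|$. Therefore
\[
\Big|N-\frac Y2\Big|\le\frac1{\sqrt2}\Big(Y(0)+|s|+\sum_jm_j\Big|\frac s{s+\lambda_j}\Big|\Big)\le|Y|,
\]
where the last step holds because all summands of $Y$ lie in one closed quadrant. By~\eqref{eq:response}, $y=(N/Y-\frac12)(\beta_1-f)+\beta_1/2-\beta_2$, and so
\begin{equation}
|y|^2\le\big(|f|+\tfrac32\beta\big)^2\le\tfrac{79}{80}\big(\tfrac54|f|^2+12\beta^2\big).\label{eq:gain}
\end{equation}

\emph{Boundary energy.} Let $z$ be any complex state with $z_{\partial\U}=\zeta$. The vector $HK|z|$ is harmonic with boundary values $|\zeta|$, so by~\eqref{eq:response} at $s=0$ and $f=0$ its value at $u$ is $\gamma_\U\beta$. Taking moduli does not increase $\|\cdot\|_K$, and hence
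\begin{equation}
\gamma_\U\beta=\langle He_u,|z|\rangle_K\le\sqrt\eta\,\|z\|_K.\label{eq:boundary}
\end{equation}
The infimum of $\|z\|_K^2$ subject to $z_{\partial\U}=\zeta$ is a quadratic form $\zeta^*J_0\zeta$, and $J_0\succ0$ because $|z_i|^2\le G_{ii}\|z\|_K^2$. With $\tau=12\eta/\gamma_\U^2$, we get $12\beta^2\le\tau\zeta^*J_0\zeta$.

By~\eqref{eq:gain}, the bounded real lemma now gives $S\succeq0$ supported on $\U$ with
\[
z^\top S(Kz+fe_u)\ge y^2-\tfrac54f^2-\tau\|z\|_K^2\qquad\text{for all }z,f.
\]
For $f=\theta c^\top z$, we have $y^2-\frac54f^2=(1+\theta-\theta^2)(c^\top z)^2\ge(c^\top z)^2$. Thus~\eqref{eq:storage} holds and Lemma~\ref{lem:assembly} applies. The last claim follows from $48/50\le(49/50)^2$.
\end{proof}

\subsection{Transience and the worst-case size}
Theorems~\ref{thm:lower} and~\ref{thm:upper} both depend on the returns $\eta$ that the region misses. This identifies the networks on which repair survives arbitrarily weak anchoring.

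\begin{corollary}\label{cor:transient}
For one change on an infinite graph and any $\delta\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] The graph is transient.
\item[(ii)] One finitely supported matrix is a full repair for every $a\in(0,1]$.
\item[(iii)] There are a region and a storage cap such that, for every $a\in(0,1]$, a full repair exists on that region under that cap.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (ii) implies (iii). For finite $\U$ we have $L_{\U\U}\succ0$, so $\gamma_\U$ stays bounded as $a\to0$. Under (iii), Theorem~\ref{thm:lower}(ii) also bounds $\eta$, which gives (i).

Assume (i), and give $\gamma$, $\gamma_\U$, and $\eta$ their finite limits at $a=0$. By monotone convergence, $\gamma_\U\to\gamma$ as $\U$ exhausts the graph, so some region has $0<\eta\le\gamma/50$. The proofs of Lemma~\ref{lem:assembly} and Theorem~\ref{thm:upper} use the invertibility of $K$ only to obtain $|z_i|^2\le G_{ii}\|z\|_K^2$ and $\gamma_\U\beta\le\sqrt\eta\|z\|_K$. Both inequalities pass to the limit for each fixed $z$. Those proofs therefore give $P\succeq I$, independent of $a$, with $\Sym(P(K_\theta-aI))\succeq L\succeq0$. Hence $\Sym(PK_\theta)\succeq2aI$ for every $a$.
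\end{proof}

The next result covers all graphs. Its upper bound counts the users in a level set of the Green function, as in local PageRank algorithms~\cite{ACL}.

\begin{theorem}\label{thm:worst}
On every graph, every single change has a full repair on at most $2+200\delta^2/a$ users. Conversely, if $a\le\delta^2/8000$, there are a finite graph of maximum degree three and a change for which every weak repair needs more than $\delta^2/(32000a)$ users, and more than one eighth of all users.
\end{theorem}
\begin{proof}
If $\delta^2\gamma\le1/4$, then $|\theta z_uc^\top z|\le\delta\sqrt\gamma\|z\|_K^2\le\frac12\|z\|_K^2$, and $X=0$ is a full repair. Otherwise let $\U=\{i:G_{iu}>\gamma/50\}\cup\{v\}$. Since $\one^\top Ge_u=1/a$, we have $|\U|\le1+50/(a\gamma)\le1+200\delta^2/a$. The vector $He_u$ is harmonic and at most $\gamma/50$ outside $\U$. The maximum principle gives $\eta\le\gamma/50$, and Theorem~\ref{thm:upper} applies.

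For the converse, let $k\ge2$ be the largest power of two with $2000ak^2\le\delta^2$. Take two complete binary trees with $k$ leaves each, rooted at $u$ and $v$. Join the roots by an edge, and match the leaves by $k$ disjoint paths of $k$ edges. The graph has $n=k^2+3k-2\le2k^2$ users, so $an\le\delta^2/1000$. Since $k^2/4>\delta^2/(32000a)$ and $k^2/4\ge n/8$, it suffices to exclude regions with $|\U|\le k^2/4$.

Let $\varphi$ solve $L\varphi=c$ with $\varphi_u=-\varphi_v$. It is the potential of the unit current from $u$ to $v$, and $|\varphi|\le1/2$. Each tree has resistance below one and the bundle of paths has resistance one. More than a quarter of the current therefore avoids the edge $\{u,v\}$, and $\varphi$ drops by more than $1/(4k)$ across each path edge. At least $k^2/2$ path edges have no endpoint in $\U$, so $\|\varphi-g\|_K^2\ge1/32$ for every $g$ supported on $\U$. Moreover,
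\[
\|\varphi-Gc\|_K^2=\|aG\varphi\|_K^2\le a\|\varphi\|^2\le1/4000.
\]
By~\eqref{eq:proj} and the triangle inequality, $c^\top Hc\ge1/49$.

At least $k/2$ paths contain a user outside $\U$. Choose $k/2$ of them, and send a flow of $2/k$ from $u$ down its tree and along each chosen path, stopping on leaving $\U$. This unit flow is at most $2^{1-i}$ on each of the $2^i$ tree edges at level $i$, and at most $2/k$ on each path edge. Its energy is thus at most $8$, and Thomson's principle~\cite{LP} gives $\gamma_\U\le((L_{\U\U})^{-1})_{uu}\le8$. Since $\gamma\ge1/(an)$, we obtain $\delta^2\eta\,c^\top Hc\ge992/49>16$. Theorem~\ref{thm:lower}(i) excludes a weak repair.
\end{proof}

\section{Joint admission and storage caps on lattices}\label{sec:lattice}
On lattices, symmetry provides an explicit disagreement storage whose residual has the optimal order. We construct it, use it to characterize joint admission, and then determine the effect of a cap.

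Throughout this section $r\ge1$ is an integer, and the graph is $\Z^d$ or a $d$-dimensional torus of side greater than $8r$. Near a change $b$, we use coordinates in which $u_b=(\frac12,0,\ldots,0)$ and $v_b=-u_b$. We write $\bar x=(-x_1,x_2,\ldots,x_d)$ for the mirror image of $x$, and $\cC_b(r)=\{x:\|x\|_\infty<r\}$ for the cube of radius $r$. A batch is \emph{$r$-separated} if the cubes $\cC_b(4r)$ are disjoint. Fix a smooth function $\chi:\R^d\to[0,1]$ that is even in $x_1$, equals one on $[-\frac12,\frac12]^d$, and vanishes outside $(-1,1)^d$, and set $\chi_r(x)=\chi(x/r)$. We will use the product rule
\begin{equation}
(L(\chi_ry)-\chi_rLy)(x)=y_x(L\chi_r)(x)+\sum_{x'\sim x}(\chi_r(x)-\chi_r(x'))(y_{x'}-y_x),\label{eq:product}
\end{equation}
in which $|L\chi_r|\le Cr^{-2}$ and $|\chi_r(x)-\chi_r(x')|\le Cr^{-1}$.

\subsection{A mirror correction}
On $\Z^d$, the equation $L\varphi=c$ has a solution that is odd in $x_1$ and satisfies
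\begin{equation}
|\varphi(x)|\le C\|x\|^{1-d},\qquad|\varphi(x)-\varphi(x')|\le C\|x\|^{-d}\quad(x'\sim x).\label{eq:dipole}
\end{equation}
For $d=1$, it is $\frac12\operatorname{sgn}x$. For $d\ge2$, it is a multiple of the difference of two translates of the fundamental solution. Up to additive and multiplicative constants, the latter is $\log\|x\|+O(\|x\|^{-2})$ for $d=2$ and $\|x\|^{2-d}+O(\|x\|^{-d})$ for $d\ge3$~\cite[Theorems~4.3.1 and~4.4.4]{LL}, which gives~\eqref{eq:dipole}. By the maximum principle, $0\le\varphi\le1/2$ on $\{x_1>0\}$.

Set $g=\chi_r\varphi$ and define the symmetric matrix $S_b$ by
\begin{equation}
z^\top S_bz=\sum_{x_1>0}\frac{g(x)}{x_1}(z_x-z_{\bar x})^2.\label{eq:mirror}
\end{equation}
It is supported on $\cC_b(r)$ and satisfies $0\preceq S_b\preceq2I$. Pairing mirror images follows the idea of reflection coupling~\cite{LR}, and weighting by a ratio of positive functions follows the usual diagonal storage of a positive system~\cite{Rantzer}.

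\begin{lemma}\label{lem:mirror}
For an $r$-separated batch, $S=\sum_bS_b$ is a disagreement storage with residual $\tau=C_0r^{-d}$, where $C_0>0$ depends only on $d$.
\end{lemma}
\begin{proof}
Fix $b$. By~\eqref{eq:product} and~\eqref{eq:dipole}, $Lg-c$ is supported on $\cC(2r)$ and has modulus at most $Cr^{-d-1}$. Set
\[
o(x)=z_x-z_{\bar x},\qquad q(x)=\frac{o(x)}{2x_1},\qquad\Phi(x)=\frac{o(x)^2}{2x_1},
\]
so that $o$ and $\Phi$ are odd and $\Phi(u)=(c^\top z)^2$. No other change modifies a row in $\cC(r)$, and hence
\[
z^\top S_bK_\theta z=\sum_{x_1>0}2gq\,(Lo+ao)+2\theta_bg(u)(c^\top z)^2\ge\sum_{x_1>0}2gq\,Lo.
\]
Fix $x$ with $x_1>0$. Completing the square gives $\Phi(x')\ge2q(x)o(x')-2q(x)^2x_1'$ whenever $x_1'>0$. Equality holds at $x'=x$, and by oddness at $x'=\bar x$, which is the only possible neighbor of $x$ with negative first coordinate. Since $L$ annihilates linear functions, $(L\Phi)(x)\le2q(x)(Lo)(x)$. As $g$ and $\Phi$ are odd, summation by parts gives
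\[
z^\top S_bK_\theta z\ge\sum_{x_1>0}g\,L\Phi=\sum_{x_1>0}(Lg)\Phi
\ge(c^\top z)^2-Cr^{-d-1}\sum_{x\in\cC(2r),\,x_1>0}\Phi(x).
\]
By the Cauchy--Schwarz inequality, $\Phi(x)$ is at most the sum of the squared differences of $z$ over the $2x_1$ edges between $\bar x$ and $x$. Each edge of $\cC(2r)$ is counted at most $2r$ times. Summing over the disjoint cubes proves~\eqref{eq:storage}.
\end{proof}

\subsection{A joint admission condition of optimal order}
\begin{theorem}\label{thm:batch}
There is $C_d$, depending only on $d$, such that the following hold for every $r$-separated batch, with $\U=\bigcup_b\cC_b(r)$.
\begin{enumerate}
\item[(i)] If $r^d\ge C_d\delta^2\Lambda$, then $X=\delta^2\Lambda\sum_bS_b$ is a full repair on $\U$, with $\|P\|\le1+2\delta^2\Lambda$.
\item[(ii)] If $r^d<\delta^2\Lambda/C_d$, then no weak repair on $\U$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
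Lemmas~\ref{lem:assembly} and~\ref{lem:mirror} give (i). For (ii), we assume a weak repair and show that $\delta^2\Lambda\le Cr^d$.

Consider the segment of $r$ users that starts at $u_b$ in the direction of increasing $x_1$. Comparing $z_{u_b}$ with each of its users and averaging gives $z_{u_b}^2\le\frac2r\sum z_x^2+2r\sum(z_x-z_{x'})^2$, with sums over the users and edges of the segment. If $ar^2>1$, this shows that $\Lambda\le2r$, since $\Lambda$ is the best constant in~\eqref{eq:trace}. We may therefore assume $ar^2\le1$ and $\Lambda>2r$.

The cubes are congruent, so $\gamma_\U=(G_\U)_{u_bu_b}$ and $\tilde\delta_b$ do not depend on $b$. A path of $r$ edges leads from $u_b$ out of $\U$, so $\gamma_\U\le r$ and $\Lambda':=\Lambda-\gamma_\U\ge\Lambda/2$. Let $\mu$ be a unit eigenvector of $[G_{u_bu_{b'}}]$ for $\Lambda$, and set $\psi=H\sum_b\mu_be_{u_b}$. This harmonic vector has $\psi_{u_b}=\Lambda'\mu_b$ and $\|\psi\|_K^2=\Lambda'$. Since $SK\psi=0$, Lemma~\ref{lem:mirror} at $\theta=0$ gives
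\[
\Big|\sum_b\mu_bc_b^\top\psi\Big|\le\alpha,\qquad\alpha:=\sqrt{C_0r^{-d}\Lambda'}.
\]
If $2\alpha>\Lambda'$, then $\Lambda'<4C_0$ and we are done. Assume $2\alpha\le\Lambda'$.

Let $\kappa>0$ solve $2\cosh\kappa=2+a$, so that $\kappa\le\sqrt a\le1/r$. In the coordinates of $b$, set
\[
\xi_b(x)=\chi_{3r}(x)\frac{\sinh(\kappa x_1)}{2\sinh(\kappa/2)}.
\]
This vector is harmonic, with $\xi_b(u_b)=1/2$ and $c_b^\top\xi_b=1$. Its entries are $O(r)$ and its differences across edges are $O(1)$, so $\|\xi_b\|_K^2\le Cr^d$. By separation, the vectors $\xi_b$ are $K$-orthogonal. Hence $h=\psi-2\alpha\sum_b\mu_b\xi_b$ is harmonic and
\[
\|h\|_K^2\le C\Lambda',\qquad h_{u_b}=(\Lambda'-\alpha)\mu_b,\qquad\sum_b\mu_bc_b^\top h\le-\alpha.
\]
Lemma~\ref{lem:frozen} gives $C\Lambda'\ge\frac\delta2\cdot\frac{\Lambda'}2\cdot\alpha$. Thus $\delta\alpha\le C$, that is, $\delta^2\Lambda'\le Cr^d$.
\end{proof}

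For separated batches, additive positive semidefinite corrections are therefore optimal in radius up to a constant factor, and the scalar $\Lambda$ is all that the operators must share.

\subsection{The effect of a storage cap}
The norm of the repair in Theorem~\ref{thm:batch} grows with $\Lambda$. On the line this growth is unavoidable, whereas on the plane it can be exchanged for radius.

\begin{theorem}\label{thm:cap}
Consider one change.
\begin{enumerate}
\item[(i)] On $\Z$, the infimum of $\|P\|$ over all full repairs on all regions is $\asymp1+\delta^2a^{-1/2}$.
\item[(ii)] On $\Z^2$, let $r\le a^{-1/2}$ and $\ell=1+\log(1/(ar^2))$. Every full repair on $\cC(r)$ has $\|P\|\ge(1+\delta^2\ell)/C$. If $r^2\ge C\delta^2\ell$, some full repair on $\cC(r)$ has $\|P\|\le C(1+\delta^2\ell)$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $\Z^d$, the Fourier transform gives
\begin{equation}
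\gamma=\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,d\omega}{a+\sum_i(2-2\cos\omega_i)}\asymp
\begin{cases}a^{-1/2},&d=1,\\1+\log(1/a),&d=2,\\1,&d\ge3.\end{cases}\label{eq:green}
\end{equation}

(i) Theorem~\ref{thm:batch}(i) gives the upper bound. For the lower bound we may assume $a\le1/9$, since $\|P\|\ge1$. Let $m=\delta/2$, and set $y_x=\chi(\sqrt a\,x)$ for $x>0$ and $y_x=(1+m)\chi(\sqrt a\,x)$ for $x<0$. Then $y_u=1$, and $Ly+my_uc$ vanishes at $u$ and $v$ and is $O(a)$ elsewhere. Both $y$ and $K_m^\top y$ have $O(a^{-1/2})$ nonzero entries, so $\|K_m^\top y\|\|y\|\le C\sqrt a$. Since $\|P^{-1}\|\le1$, inequality~\eqref{eq:dual} gives $\delta^2\le C\sqrt a\,\|P\|$.

(ii) Using $2-2\cos\omega_i\le\omega_i^2$ in~\eqref{eq:green} gives $\gamma\ge\frac1{4\pi}\log(1/a)$. Simple random walk visits the center of a disk of radius $R$ on average $\frac2\pi\log R+O(1)$ times before leaving it~\cite[Proposition~6.3.5]{LL}. Each visit has mean duration $1/4$, so $\gamma_\U\le\frac1{2\pi}\log r+C$ for $\U=\cC(r)$. Hence $\eta\ge\ell/(4\pi)-C$, and the lower bound follows from Theorem~\ref{thm:lower}(ii) and $\|P\|\ge1$. Appendix~\ref{app:plane} constructs the matching repair.
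\end{proof}

\section{Illustration and comparison with Gramian repair}\label{sec:illustration}
For one change on $\Z^d$, Theorem~\ref{thm:batch} shows that the least radius of a repair, weak or full, satisfies $r^d\asymp1+\delta^2\gamma$. On the plane, Theorem~\ref{thm:cap}(ii) shows that a cap $\bar p$ forces $r\ge a^{-1/2}e^{-C\bar p/\delta^2}$, and that $r=\lfloor a^{-1/2}\rfloor$ suffices for small $a$ if $\bar p$ exceeds an absolute constant. Table~\ref{tab:orders} collects the resulting orders.

\begin{table}[h]
\centering
\caption{Order of the least repair radius for one change, with $\delta$ fixed and $a\to0$. The cap is any sufficiently large constant.}\label{tab:orders}
\begin{tabular}{lcc}
\toprule
Graph&Weak or full repair, no cap&Full repair, fixed cap\\
\midrule
$\Z$&$a^{-1/2}$&no repair\\
$\Z^2$&$\sqrt{\log(1/a)}$&$a^{-1/2}$\\
$\Z^d$, $d\ge3$&$1$&$1$\\
\bottomrule
\end{tabular}
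\end{table}

Distant changes can conflict even in high dimension. On a torus with $n$ users whose side is a multiple of $s\ge8r$, repeat one change with period $s$ in every direction. Since $G\succeq\one\one^\top/(an)$, we have $\Lambda\ge1/(as^d)$. No weak repair of radius $r$ therefore exists when $a<\delta^2/(C_d(rs)^d)$. Yet for $d\ge3$ and a large enough torus, each change alone has a full repair of radius independent of $a$. Thus no fixed spacing can replace a joint test.

Finally, consider the procedure of~\cite{MF} for one change. It uses the defect $E=\delta(-\Sym(e_uc^\top))_+$, where the subscript denotes the positive part, and the Euler matrix $T_0=I-h_sK$. At depth $k$, the residual $\mathsf T=T_0^kET_0^k$ is supported on the halo $\mathcal O$ of users within $k$ hops of a seed containing $u$ and $v$. With $\Sigma_0-\epsilon I=aI$, the ledger requires $\|\mathsf T\|\le a$. Stability of $T_0$ requires $h_s\le1$.

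\begin{proposition}\label{prop:gramian}
On every infinite graph, if $0<h_s\le1$ and $\|\mathsf T\|\le a$, then $|\mathcal O|\ge\delta/(4a)$.
\end{proposition}
\begin{proof}
The nonzero block of $-\Sym(e_uc^\top)$ is $\left[\begin{smallmatrix}-2&1\\1&0\end{smallmatrix}\right]$, and diagonalizing it gives $\one^\top E\one=\delta/\sqrt2$. Since $T_0\one=(1-h_sa)\one$ and $k\le|\mathcal O|$,
\[
a|\mathcal O|\ge\one^\top\mathsf T\one=(1-h_sa)^{2k}\delta/\sqrt2\ge(1-2a|\mathcal O|)\delta/\sqrt2.
\]
Hence $a|\mathcal O|\ge\delta/(\sqrt2+2\delta)\ge\delta/4$.
\end{proof}

For fixed $\delta$, this order $1/a$ can be reduced to a constant on transient graphs, and to $\log(1/a)$ on the plane if the cap may grow. No method improves it on the graphs of Theorem~\ref{thm:worst}, and no full repair improves it on planar squares under a fixed cap.

\section{Conclusion}\label{sec:conclusion}
For link changes in undirected opinion networks, the Green function sets the limits of certificate repair. Transience decides whether support and norm can both stay bounded as anchoring vanishes, and the worst-case size of a repair has order $1+\delta^2/a$. On lattices, one eigenvalue decides the joint admission of separated changes up to a constant factor. On the plane, a fixed storage cap increases the repair radius exponentially.

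These results concern the inherited storage $\|z\|^2$ and a symmetric nominal network, and the constants are not optimized. They bound the support of a repair rather than the data needed to compute it, since the construction in Theorem~\ref{thm:upper} uses information about the exterior of the region. Sharp bounds for directed nominal networks, for other inherited storages, and for batches with overlapping regions are not obtained here.

\appendix
\section{A planar repair with small norm}\label{app:plane}
We prove the upper bound in Theorem~\ref{thm:cap}(ii). The idea is to gain dissipation at $u$ by modifying $P^{-1}$, so that a smaller multiple of the mirror correction suffices.

On $\Z^2$, the Fourier formula gives $0\le(e^{-Lt})_{xx}\le1/t$. The compression of $e^{-Lt}$ to $\cC(2r)$ has norm at most one and trace at most $16r^2/t$. As in~\eqref{eq:trace}, it follows that
\begin{equation}
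\|y_{\cC(2r)}\|^2\le\|y\|_K^2\int_0^\infty e^{-at}\min\{1,16r^2/t\}\,dt\le Cr^2\ell\|y\|_K^2.\label{eq:mass}
\end{equation}
Regard $\chi_r$ as a diagonal matrix. By~\eqref{eq:product} and~\eqref{eq:mass},
\begin{equation}
\|\chi_ry\|\le Cr\sqrt\ell\,\|y\|_K,\qquad
\|\chi_ry\|_K\le C\sqrt\ell\,\|y\|_K,\qquad
\|(K\chi_r-\chi_rK)y\|\le\frac{C\sqrt\ell}r\|y\|_K.\label{eq:cutoff}
\end{equation}

Let $\Gamma=\int_0^\infty e^{-Kt}e_ue_u^\top e^{-Kt}dt$, so that $\Sym(K\Gamma)=e_ue_u^\top$. Its norm equals that of the integral operator on $L^2(0,\infty)$ with kernel $(e^{-K(t+t')})_{uu}\in[0,1/(t+t')]$. Hilbert's inequality~\cite{HLP} states that the kernel $1/(t+t')$ has norm $\pi$, so $0\preceq\Gamma\preceq\pi I$. The matrix $Z=\chi_r(\pi I-\Gamma)\chi_r$ is therefore supported on $\cC(r)$ and satisfies $0\preceq Z\preceq\pi I$.

By~\eqref{eq:cutoff}, replacing $\chi_rKy$ by $K\chi_ry$ changes $y^\top KZy$ by at most $C\ell\|y\|_K^2$. Since $\chi_r(u)=1$, the resulting expression is $\pi\|\chi_ry\|_K^2-\frac12y_u^2$. Hence, for some absolute constant $C_1\ge\max\{1,C_0\}$,
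\begin{equation}
y^\top KZy\le-\tfrac12y_u^2+C_1\ell\|y\|_K^2,\qquad
\|Zy\|_K^2\le C_1r^2\ell\|y\|_K^2.\label{eq:Z}
\end{equation}

Set $\sigma=1/(8C_1^2\ell)$, $\alpha=\delta^2/(2\sigma)$, and
\[
P=(I-\sigma Z)^{-1}+\alpha S,
\]
with $S$ given by~\eqref{eq:mirror}. Then $P-I$ is positive semidefinite and supported on $\cC(r)$, and $\|P\|\le2+2\alpha\le C(1+\delta^2\ell)$. Write $z=(I-\sigma Z)y$, so that $\|z\|\le\|y\|$. By~\eqref{eq:Z},
\[
y^\top K_\theta z\ge\tfrac78\|y\|_K^2+\tfrac\sigma2y_u^2-\delta|y_u||c^\top z|
\ge\tfrac78\|y\|_K^2-\alpha(c^\top z)^2.
\]
Adding $\alpha z^\top SK_\theta z$ and using Lemma~\ref{lem:mirror} gives $z^\top PK_\theta z\ge\frac78\|y\|_K^2-\alpha C_1r^{-2}\|z\|_K^2$. Again by~\eqref{eq:Z},
\[
\frac{\alpha C_1}{r^2}\|z\|_K^2\le\frac{2\alpha C_1}{r^2}(1+\sigma^2C_1r^2\ell)\|y\|_K^2
=\Big(\frac{8C_1^3\delta^2\ell}{r^2}+\frac{\delta^2}8\Big)\|y\|_K^2.
\]
If $r^2\ge64C_1^3\delta^2\ell$, we conclude that $z^\top PK_\theta z\ge\frac58\|y\|_K^2\ge\frac a2\|z\|^2$, which is~\eqref{eq:full}.

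\end{document}
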